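\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CI}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\nCI}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\GAS}{\texttt{GAS}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\Des}{Des}

\title{A Short Proof of the Clique Bound on\\
Conditional Independence Tests in Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of constraint-based causal discovery is commonly measured by the number of conditional independence tests. Franquesa Mon\'es, Zhang and Uhler showed that their algorithm, Greedy Ancestral Search, recovers the essential graph of a $p$-node causal graph with $p^{\mathcal{O}(s)}$ tests, where $s$ is the size of its largest undirected clique. Their analysis uses fifteen lemmas, the completeness of the Meek rules, moralization, and Dirac's theorem on minimal separators. Here, we prove the same guarantee for the same algorithm in about two pages. The only outside result we use is that Markov equivalence is determined by the skeleton and the v-structures. The proof identifies in advance the set of nodes that each iteration will output. We also give a short proof of the accompanying $2^{\Omega(s)}$ lower bound, and show that $\Omega(p^{s+1})$ tests are necessary in the worst case for every fixed $s$.
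\end{abstract}

\section{Introduction}\label{sec:intro}

Causal relations among random variables are often modeled by a directed acyclic graph (DAG). Conditional independence (CI) relations determine such a graph only up to Markov equivalence \citep{verma1990}, so the goal of constraint-based discovery is to recover the \emph{essential graph}, which represents the equivalence class. The \texttt{PC} algorithm \citep{spirtes2000} does so with $p^{\mathcal{O}(d)}$ CI tests on a DAG with $p$ nodes and maximum degree $d$.

\citet{franquesa2026} replaced the degree by the size $s$ of the largest undirected clique of the essential graph, which can be far smaller. Their algorithm, \emph{Greedy Ancestral Search} (\GAS), grows a set $S$ of nodes that is closed under taking ancestors. Each iteration runs tests of increasing order, discards the nodes that these tests reveal to be downstream, and adds the survivors to $S$. The original analysis follows the survivors from one order to the next. It shows that, together with $S$, they remain closed under taking ancestors, and that a clique in the partially learned graph always certifies an equally large undirected clique in the essential graph. These invariants require a study of minimal separating sets and of the four Meek rules.

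In this work, we give a proof that needs neither invariant. We define a set $T$ directly from the DAG, as a maximal extension of $S$ that avoids two patterns on three nodes, and show that the iteration outputs $T$. The set $T$ supplies all the conditioning sets that the proof needs, and it determines exactly when the iteration stops. All we need to know about the intermediate survivors is that they contain $T$.

To see why the Meek rules can be avoided, note that \GAS\ receives the same answers from all Markov equivalent DAGs. Once its orientations are shown to be correct for an arbitrary DAG, they are therefore correct for the whole class. Conversely, we show directly that every edge it leaves undirected occurs in both directions within the class.

\subsection{Related works}

The algorithm and Theorems~\ref{thm:upper} and~\ref{thm:lower} are due to \citet{franquesa2026}, whose proofs are the only earlier ones we know. Their work extends the prefix node set method of \citet{shiragur2024}. Both papers show that source nodes are never discarded, a fact that we reprove and then apply to every node of $T$ by passing to an equivalent DAG.

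Several of our ingredients are classical. The conditions defining $T$ are modeled on the description of essential graphs by \citet{andersson1997}; a related construction by merging components is due to \citet{studeny2004}. Lemma~\ref{lem:reorient} is a version of the fact that a chordal graph can be oriented without v-structures starting from any clique \citep{rose1976,wienobst2021}. The splicing of paths at the end of Section~\ref{sec:prefix} is an instance of the weak transitivity of d-separation \citep{pearl1988}, and \citet{franquesa2026} use a similar splice. We prove each of these facts in the form we need.

Both lower bounds rest on an idea of \citet{zhang2024}: an edge missing from an undirected clique can be detected by very few conditioning sets. For bounds in other query models, see \citet{korhonen2024} on Markov networks and \citet{harviainen2026} on unreliable oracles.

\subsection{Organization}

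Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:upper} proves the main theorem. Section~\ref{sec:lower}, which that proof does not use, treats the lower bounds. Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph definitions}

Let $\cG$ be a DAG on a set $V$ of $p$ nodes. For $S\subseteq V$, write $\bar S=V\setminus S$, and write $\cG[S]$ for the induced subgraph. The parents, ancestors and descendants of $v$ are denoted by $\Pa(v)$, $\Anc(v)$ and $\Des(v)$. Square brackets, as in $\Des[v]$, include the argument itself. A set $S$ is a \emph{prefix node set} if it contains the parents of each of its nodes, or equivalently, if some topological order lists $S$ first.

The \emph{skeleton} is obtained by forgetting edge directions. A \emph{clique} is a set of pairwise adjacent nodes, and $\omega(T)$ is the size of a largest clique contained in $T\subseteq V$. Paths have distinct nodes and may traverse edges in either direction. An interior node of a path is a \emph{collider} if both of its edges on the path point to it. A \emph{v-structure} is a path $u\to c\leftarrow v$ whose endpoints are nonadjacent.

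\subsection{Markov equivalence classes}

An interior node $x$ \emph{blocks} a path given $C\subseteq V$ if it is a non-collider in $C$, or a collider with $\Des[x]\cap C=\varnothing$. The path is \emph{active} if no interior node blocks it. For disjoint sets $A,B,C$ with $A,B$ nonempty, the \emph{d-separation} $A\CI B\mid C$ means that no path between $A$ and $B$ is active given $C$. When $C$ meets $A\cup B$, the notation stands for $A\CI B\mid C\setminus(A\cup B)$. A distribution \emph{respects} $\cG$ if its CI relations are exactly the d-separations of $\cG$. With infinite samples, a CI test thus reports whether a given d-separation holds.

Adjacent nodes are never d-separated. In the other direction, we use the local Markov property in the following form: if $S$ is a prefix node set and $v\notin S$, then
\begin{equation}\label{eq:markov}
u\CI v\mid S\cup\Pa(v)\qquad\text{for all } u\notin\Pa(v)\cup\Des[v].
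\end{equation}
Indeed, a path from $v$ to $u$ that starts with $v\leftarrow$ is blocked by its second node. A path that starts with $v\to$ cannot be directed, so it has a first collider, which is a descendant of $v$. This collider blocks the path, because $S\cup\Pa(v)$ contains no descendant of $v$.

The \emph{Markov equivalence class} $[\cG]$ consists of the DAGs on $V$ with the same d-separations as $\cG$. By the criterion of \citet{verma1990}, $\cH\in[\cG]$ if and only if $\cH$ and $\cG$ have the same skeleton and the same v-structures. The \emph{essential graph} $\cE(\cG)$ is obtained from $\cG$ by making an edge undirected whenever some member of $[\cG]$ reverses it. Throughout, $s\ge1$ is the largest size of a clique all of whose edges are undirected in $\cE(\cG)$.

\section{Main results}\label{sec:results}

Our main contribution is a new proof of the following theorem. The explicit bound matches the $\mathcal{O}(p^{s+4})$ obtained in the original proof.

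\begin{theorem}[\citealp{franquesa2026}]\label{thm:upper}
With exact CI tests for a distribution that respects $\cG$, \GAS\ (Algorithm~\ref{alg:gas}) returns $\cE(\cG)$. It performs at most $10\,p^{s+4}$ tests, and hence $p^{\mathcal{O}(s)}$ tests.
\end{theorem}

The algorithm is not given $s$. We also reprove the accompanying lower bound, which applies to every DAG.

\begin{theorem}[\citealp{franquesa2026}]\label{thm:lower}
For every DAG $\cG$ and every collection of fewer than $2^s-s-1$ CI tests, some DAG $\cH\notin[\cG]$ gives the same answer as $\cG$ to each test in the collection.
\end{theorem}

These two theorems leave open whether $2^{\mathcal{O}(s)}p^{\mathcal{O}(1)}$ tests always suffice. The next result, which we have not seen stated before, shows that they do not.

\begin{proposition}\label{prop:worst}
Let $s\ge1$ and $p\ge2s$. A deterministic algorithm that recovers the essential graph of every $p$-node DAG from CI tests must perform at least $\binom p2\binom{p-2}{s-1}$ tests on some DAG whose largest undirected clique has size $s$.
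\end{proposition}

\subsection{Outline of methods}

\textbf{Upper bound.} To a prefix node set $S$ we associate a \emph{layer} $T\subseteq\bar S$. Each node of $T$ directly follows $S$ in a topological order of some equivalent DAG, so no test discards it. Every other node of $\bar S$ is equal to, or descends from, a first node that cannot be added to $T$. The obstruction at that node yields a test of order at most $\omega(T)$, with a parent set as the separating set. Hence the iteration runs through the orders $0,\dots,\omega(T)$ and outputs $T$.

\textbf{Lower bounds.} For Theorem~\ref{thm:lower}, we reorder an undirected clique, delete the edge between two consecutive nodes, and compare moral graphs. For Proposition~\ref{prop:worst}, we delete many such edges from a randomly ordered complete DAG. This makes all undirected cliques small, while each deleted edge is revealed by only one test.

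\section{Upper bound}\label{sec:upper}

\subsection{Learning a prefix node set}\label{sec:prefix}

Fix a prefix node set $S\ne V$. \GAS\ discards nodes by means of the following two families of sets.

\begin{definition}[Sets $D_S^m$ and $F_S^m$; \citealp{franquesa2026}]\label{def:DF}
Let $w\in\bar S$ and $m\ge0$.
\begin{itemize}
\item $w\in D_S^m$ if there are distinct $u\in V$, $v\in\bar S$ and a set $W\subseteq\bar S$ of size $m$ with $u\CI v\mid S\cup W$ and $u\nCI v\mid S\cup W\cup\{w\}$.
\item $w\in F_S^m$ if there are $u\in S$ and a set $W\subseteq\bar S$ of size $m$ with $u\nCI w\mid S$ and $u\CI w\mid S\cup W$.
\end{itemize}
\end{definition}

In particular, $F_S^0=\varnothing$. We next describe, in terms of $\cG$ alone, the nodes that will survive.

\begin{definition}[Layer]\label{def:layer}
A set $T\subseteq\bar S$ is \emph{flat} if $S\cup T$ is a prefix node set and every edge $x\to y$ with $x,y\in T$ satisfies:
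\begin{enumerate}
\item[(a)] every parent of $y$ other than $x$ is adjacent to $x$;
\item[(b)] every parent of $x$ in $S$ is a parent of $y$.
\end{enumerate}
A \emph{layer over $S$} is a flat set that is maximal under inclusion.
\end{definition}

A single source of $\cG[\bar S]$ forms a flat set, so layers exist and are nonempty. Since all edges between $S$ and $T$ point into $T$, conditions (a) and (b) imply that adjacent nodes of $T$ have the same parents in $S$.

\begin{theorem}\label{thm:layer}
If $T$ is a layer over $S$, then for every $\ell\ge\omega(T)$,
\[
T=\bar S\setminus\bigcup_{m=0}^{\ell}\bigl(D_S^m\cup F_S^m\bigr).
\]
\end{theorem}

We use two lemmas. The first provides small separating sets, and the second shows that a flat set can be reoriented.

\begin{lemma}\label{lem:separate}
Let $T$ be flat. Any two distinct nonadjacent nodes of $S\cup T$, not both in $S$, are d-separated by $S\cup W$ for some $W\subseteq T$ that contains neither of them and has $|W|<\omega(T)$.
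\end{lemma}

\begin{proof}
Let $v$ be the later of the two nodes in a topological order that lists $S$ first. Then $v\in T$. Apply \eqref{eq:markov} with $W=\Pa(v)\cap T$, and note that $W\cup\{v\}$ is a clique by (a).
\end{proof}

\begin{lemma}\label{lem:reorient}
Let $T$ be flat and let $Q\subseteq T$ be a clique, listed in any order. Some $\cH\in[\cG]$ has a topological order that begins with $S$ and continues with $Q$ in that order. Consequently, every edge inside $T$ is undirected in $\cE(\cG)$, and $\omega(T)\le s$.
\end{lemma}

\begin{proof}
Call an ordering of $U\subseteq T$ \emph{perfect} if the earlier neighbors of each node form a clique. We show by induction on $|U|$ that every ordered clique $Q\subseteq U$ begins a perfect ordering of $U$. For $U\neq\varnothing$, let $z$ be a sink of $\cG[U]$. By (a), its neighbors in $U$ form a clique $N$. If $z\notin Q$, take a perfect ordering of $U\setminus\{z\}$ that begins with $Q$, and append $z$. If $z\in Q$, take one that begins with $N$, insert $z$ just after $N$, and permute the initial clique $N\cup\{z\}\supseteq Q$ so that it begins with $Q$. The remaining nodes keep their earlier neighbors, so this ordering is perfect.

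Now take such an ordering of $T$, and obtain $\cH$ from $\cG$ by directing the edges inside $T$ along it. Since $S$ and $S\cup T$ are prefix node sets, $\cH$ is a DAG with a topological order of the required form. Suppose that $x\to y\leftarrow u$ is a path in $\cH$ with $x,y\in T$. If $u\in T$, then $u$ is adjacent to $x$ because the ordering is perfect. Otherwise $u\in S$, and $u$ is adjacent to $x$ because $x$ and $y$ have the same parents in $S$. So no v-structure of $\cH$ uses an edge inside $T$. By (a), the same holds in $\cG$. All other edges are unchanged, so the two DAGs have the same skeleton and v-structures, and $\cH\in[\cG]$.

For the last assertion, let $Q$ consist of the two ends of an edge, in either order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
We first show that a node $w\in T$ lies in no $D_S^m$ or $F_S^m$. These sets depend only on $S$ and $[\cG]$. We may therefore argue in the DAG given by Lemma~\ref{lem:reorient} for $Q=\{w\}$, where $S$ is still a prefix node set and $\Anc(w)\subseteq S$. Each $u\in S$ is either a parent of $w$ or satisfies $u\CI w\mid S$ by \eqref{eq:markov}. Hence $w\notin F_S^m$. Suppose that $u,v,W$ witness $w\in D_S^m$. Some path between $u$ and $v$ is active given $S\cup W\cup\{w\}$ but not given $S\cup W$, so it has a collider in $\Anc[w]$. The two neighbors of this collider on the path lie in $\Anc(w)\subseteq S$ and are not colliders. As they do not block the path, they are its endpoints. This contradicts $v\notin S$.

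We now return to $\cG$ and show that each $w\in\bar S\setminus T$ lies in $D_S^m\cup F_S^m$ for some $m\le\omega(T)$. Let $c$ be the first node of $\Anc[w]\setminus(S\cup T)$ in a topological order, so that $\Pa(c)\subseteq S\cup T$. Let $R$ be a directed path from $c$ to $w$, of length zero if $c=w$. Since $S\cup T$ is a prefix node set, $R$ avoids $S\cup T$ and $c$ has no child in $T$. The set $S\cup T\cup\{c\}$ is also a prefix node set. By the maximality of $T$, some edge $x\to c$ with $x\in T$ must therefore violate (a) or (b).

\emph{Case 1: some such edge violates (a).} Then there is a v-structure $u\to c\leftarrow x$ with $u\in S\cup T$ and $x\in T$. Lemma~\ref{lem:separate} gives $W\subseteq T$ with $|W|<\omega(T)$ and $u\CI x\mid S\cup W$. Since $w\in\Des[c]$, the path $u\to c\leftarrow x$ is active given $S\cup W\cup\{w\}$. Hence $w\in D_S^{|W|}$.

\emph{Case 2: no such edge violates (a).} Then $W=\Pa(c)\cap T$ is a clique, so $|W|\le\omega(T)$. Since (b) fails, there is a path $u\to x\to c$ with $u\in S$, $x\in T$ and $u\notin\Pa(c)$. Following this path and then $R$ shows that $u\nCI w\mid S$. Put $Z=(S\cup W)\setminus\{u\}$. If $u\CI w\mid Z$, then $w\in F_S^{|W|}$ and we are done.

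Otherwise, take a path from $u$ to $w$ that is active given $Z$. Follow it until it first meets $R$, at a node $y$, and then follow $R$ backwards to $c$. This gives a path $P$ from $u$ to $c$. The interior nodes of $P$ before $y$ differ from $w$ and have the same neighbors as on the active path. Those after $y$ are non-colliders outside $Z\cup\{w\}$. So no node other than $y$ blocks $P$, whether given $Z$ or given $Z\cup\{w\}$.

However, $u\CI c\mid Z$ by \eqref{eq:markov}. Thus $y$ is an interior node that blocks $P$ given $Z$; in particular $y\ne c$, and so $w\ne c$. As $y\notin Z$, it is a collider. Since $w\in\Des[y]$, the path $P$ is active given $Z\cup\{w\}$. Hence $u,c,W$ witness $w\in D_S^{|W|}$.
\end{proof}

\subsection{Learning the essential graph via \GAS}

Algorithm~\ref{alg:gas} restates Algorithm~1 of \citet{franquesa2026}. We call a pass through the outer loop an \emph{iteration}, and the pass through the inner loop with a given value of $\ell$ \emph{round $\ell$}.

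\begin{algorithm}[ht]
\caption{Greedy Ancestral Search (\GAS)}\label{alg:gas}
\begin{algorithmic}[1]
\State $S\gets\varnothing$; \ $k\gets0$; \ $\cE\gets$ the complete undirected graph on $V$
\While{$S\ne V$}
  \State $V'\gets\bar S$; \ $\ell\gets0$
  \While{$\cE[V']$ has a clique of size at least $\ell$}
    \For{each edge $u-v$ of $\cE$ with $u\in V$ and $v\in V'$}
      \State delete it if $u\CI v\mid S\cup W$ for some $W\subseteq V'$ of size $\ell$
    \EndFor
    \State $V'\gets V'\setminus(D_S^\ell\cup F_S^\ell)$; \ $\ell\gets\ell+1$
  \EndWhile
  \State $k\gets k+1$; \ $S_k\gets V'$; \ $S\gets S\cup V'$
\EndWhile
\State for all $i<j$, direct the edges of $\cE$ between $S_i$ and $S_j$ towards $S_j$
\State \Return $\cE$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider an iteration that starts with a prefix node set $S$. Let $T$ be a layer over $S$, and let $t=\omega(T)$. No edge of $\cG$ is ever deleted, and by Theorem~\ref{thm:layer} no node of $T$ ever leaves $V'$. Hence rounds $0,\dots,t$ are all executed. After them, $V'=T$ by Theorem~\ref{thm:layer}. By Lemma~\ref{lem:separate}, $\cE$ then agrees with the skeleton of $\cG$ on every pair in $S\cup T$ that meets $T$. In particular, $\cE[V']$ has no clique of size $t+1$, so the iteration ends and replaces $S$ by the strictly larger prefix node set $S\cup T$. By induction, there are at most $p$ iterations, and each $S_i$ is a layer over the prefix node set $S_1\cup\dots\cup S_{i-1}$.

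\textbf{Correctness.} A pair of nodes is settled by the iteration that adds the later of them to $S$, so the output has the skeleton of $\cG$. Edges inside a layer are undirected in $\cE(\cG)$ by Lemma~\ref{lem:reorient}. For edges between layers, note that the distribution respects every $\cH\in[\cG]$. The previous paragraph therefore applies to the same run with $\cH$ in place of $\cG$, and each $S_1\cup\dots\cup S_i$ is a prefix node set of $\cH$. So for $i<j$, every edge between $S_i$ and $S_j$ points towards $S_j$ in every member of $[\cG]$. The output is thus $\cE(\cG)$.

\textbf{Number of CI tests.} No test is made if $p=1$, so let $p\ge2$. By exhaustive enumeration, round $\ell$ uses at most $p^{\ell+2}$ tests to delete edges, $2p^{\ell+3}$ to compute $D_S^\ell$, and $2p^{\ell+2}$ to compute $F_S^\ell$. Every executed round has $\ell\le t\le s$ by Lemma~\ref{lem:reorient}. The total is at most
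\[
p\sum_{\ell=0}^{s}5p^{\ell+3}\le10\,p^{s+4}\le p^{9s}.\qedhere
\]
\end{proof}

\section{Lower bound}\label{sec:lower}

Every DAG is respected by some distribution \citep{geiger1988}, so it suffices to compare d-separations. The \emph{moral graph} of a DAG is its skeleton together with an edge between any two nodes that have a common child. In this section only, we use the moralization criterion \citep[Proposition~3.25]{lauritzen1996}: for disjoint $A,B,C$, we have $A\CI B\mid C$ in $\cG$ if and only if every path between $A$ and $B$ in the moral graph of $\cG[\Anc[A\cup B\cup C]]$ meets $C$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q$ be an undirected clique of size $s$ in $\cE(\cG)$. It has $2^s-s-1$ subsets of size at most $s-2$. Hence one of them, $W$, differs from $C\cap Q$ for every test $A\CI B\mid C$ in the collection, where $A,B,C$ are taken to be disjoint. Choose distinct $u,v\in Q\setminus W$.

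By the proof of Theorem~\ref{thm:upper}, $Q$ lies in a single layer over some prefix node set $S$. Lemma~\ref{lem:reorient} gives $\cG_1\in[\cG]$ with a topological order that begins with $S,W,u,v$, followed by the rest of $Q$. In $\cG_1$ we have $\Pa(v)=\Pa(u)\cup\{u\}$. Reversing $u\to v$ therefore changes no v-structure and gives another DAG $\cG_2\in[\cG]$. Deleting this edge instead gives a DAG $\cH\notin[\cG]$.

Fix a test $A\CI B\mid C$ in the collection, and let $X=\Anc[A\cup B\cup C]$, computed in $\cH$. If $v\notin X$, then this ancestral set and its induced subgraph are the same in $\cG_1$ as in $\cH$, so the answers agree. If $u\notin X$, the same holds with $\cG_2$.

If $u,v\in X$, then $X$ is again the ancestral set in $\cG_1$. All parents of $v$ in $\cH$ are adjacent to $u$, so the moral graphs of $\cG_1[X]$ and $\cH[X]$ differ at most in the edge $u-v$. Since $C\cap Q\ne W$, one of the following holds.
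\begin{itemize}
\item $C$ contains $u$ or $v$. Then no path that avoids $C$ uses this edge.
\item $C$ contains a node of $Q$ after $v$. This is a common child of $u$ and $v$, so both moral graphs have the edge.
\item $C$ omits some $x\in W$. Then $x\in X$, and the edge can be bypassed by $u-x-v$.
\end{itemize}
In each case, $\cH$ gives the same answer as $\cG_1$, and hence as $\cG$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Let $M=\binom p2\binom{p-2}{s-1}$. Order $V$ uniformly at random. Cut the order into a head of $s-1$ nodes, one or more consecutive pairs, and a tail of $s-1$ or $s$ nodes, according to the parity of $p$. Let $\cG$ have all forward edges except those within the pairs.

The successive layers of $\cG$ are the head together with the first pair, then each further pair, and then the tail if it is nonempty. Indeed, each of these sets is flat over the union of its predecessors, and any later node would violate (a) as a common child of a pair. Thus the largest undirected clique has size $s$.

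If $A\CI B\mid C$ holds in $\cG$, then no edge joins $A$ to $B$, so $A\cup B$ is one of the pairs. All earlier nodes are common parents of this pair and all later nodes are common children, so $C$ is exactly the set of earlier nodes. This forces $s-1\le|C|\le(p-2)-(s-1)$. Hence a fixed test reports independence with probability zero if $|C|$ is outside this range, and otherwise with probability at most
\[
\binom p2^{-1}\binom{p-2}{|C|}^{-1}\le\frac1M.
\]

Run the algorithm on a complete DAG, where every test reports dependence. Consider its first $M-1$ tests, or all of them if there are fewer. By the union bound, some choice of $\cG$ also reports dependence on all of these. If the algorithm stopped on this $\cG$ after fewer than $M$ tests, it would return the same output as on the complete DAG, which is incorrect.
\end{proof}

\section{Discussion}\label{sec:discussion}

We derived both the correctness and the cost of \GAS\ from a description of the set that each iteration outputs. The argument also gives the exact stopping point of an iteration, namely the clique number of its layer. For fixed $s$, Theorem~\ref{thm:upper} and Proposition~\ref{prop:worst} place the worst-case number of tests for deterministic algorithms between $\Omega(p^{s+1})$ and $\mathcal{O}(p^{s+4})$.

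\textbf{Limitations and future work.} We do not determine the exact exponent in this range. As in the original proof, the sets $D_S^m$ and $F_S^m$ are computed from their definitions, and all tests are assumed to be exact. The behavior of \GAS\ with finitely many samples is not addressed here.

\end{document}
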